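# Towards the Exact Cost of a Round: A Doubly Exponential Phase for Spectrally Bounded ReLU Generators with Real-Valued Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2025) state that an auto-regressive network with context window $k$ and spectral norm product $B$ learns rounds of $\tau$ steps to accuracy $\epsilon$ from about $kB^{2\tau}/\epsilon^2$ examples. We determine the best form such a bound can take for ReLU networks of fixed depth and unrestricted width, whose bounded scalar outputs are fed back without decoding. Fix $B$, let $\tau\le k/2$, and put $M=k(1+B^2)^\tau/\epsilon^2$. With two or more hidden layers and uniform prompts, the sample size $m$ at which every empirical risk minimizer generalizes satisfies
$$\ln m=k^{o(1)}\min\{M^{2/3},\ k\ln M\}.$$
Thus $m$ is doubly exponential in $\tau$ until $\tau$ reaches order $\ln k$. The lower bound also holds for every learner in the distribution-free model. With one hidden layer and $\epsilon\ge e^{-k}$, the distribution-free sample complexity is $M$ up to polynomial factors in $k$. The main tool is a smoothness estimate for hidden layers, proved with the Brascamp–Lieb inequality, which survives conditioning on previously generated tokens.

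## 1 Introduction

A long generation can be divided into shorter rounds, and it is natural to ask how much training data this saves. Xu et al. (2025) study the question for networks constrained only by the product $B$ of their spectral norms. They state a next-token sample complexity of order $B^2k/\epsilon^2$. For $T$ steps they multiply it by about $B^{2T}$, and for $R$ rounds by about $R^2B^{2T/R}$ (their Theorems 5.7–5.9).

Two steps of that derivation need correction. Their Lemma 5.5 bounds a supremum over Lipschitz functions by a dual norm, which is justified only for linear functions. Their error recursion keeps only the latest error, although the window also contains the earlier ones. We ask what the true dependence on the round length is. As in their recursion, outputs are real values that re-enter the window.

The difficulty lies in the upper bound. After one step, the window contains a function of the prompt, so its coordinates are dependent. Unrolling the round into one deep network restores independent inputs, but any constant lost per layer then changes the growth rate in $\tau$. We instead prove that hidden layers are smooth outside events of stretched-exponentially small probability. This lets us condition on the generated tokens.

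**Contributions.** In the setting of Section 3, with fixed $B$, fixed depth and $\tau\le k/2$:

- For every depth $L\ge2$, we determine the logarithm of the sample complexity of empirical risk minimization on uniform prompts, up to a factor $k^{o(1)}$. The upper bound allows dependent prompts of density up to $\exp(k^{o(1)})$. The same lower bound holds for all distribution-free learners.
- For $L=1$, we show that the distribution-free growth is singly exponential, with base $1+B^2$. This base exceeds one even when $B<1$.
- For empirical risk minimization on uniform prompts, we compare restarts with hints. Restarting from fresh prompts divides the effective length by $R$. In rounds of length at most $(\ln k)^2$, supplying $q\le\tau/2$ correct tokens only subtracts between $q$ and $2q$ from it.

Section 2 reviews earlier work and Section 3 gives the model. Sections 4, 5 and 6 treat approximation, learning and hints. Section 7 concludes, and the proofs are in the appendices.

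## 2 Related Works

### 2.1 Learning Auto-Regressive Generators

**Discrete tokens.** For next-token classes of finite VC dimension, Joshi et al. (2025) show that end-to-end learning costs at most linearly more as the generation length grows. When intermediate tokens are observed, the dependence on length disappears (Hanneke, Mehalel and Moran, 2026; Li, 2026). Yang, Srebro and Li (2026) give bounds for Transformers in terms of their parameter count.

**Real-valued feedback.** Magen, Joshi and Vardi (2026) obtain polynomial bounds for a single auto-regressive ReLU neuron. Simchowitz, Pfrommer and Jadbabaie (2025) prove exponential compounding of error in imitation learning with continuous actions. Our lower bound shares their idea of making a small, statistically unavoidable error and then amplifying it.

### 2.2 Theoretical Analysis of Norm-Bounded Networks

**Capacity bounds.** The bounds of Bartlett, Foster and Telgarsky (2017) and Golowich, Rakhlin and Shamir (2018) need norms beyond the spectral norm. Vardi, Shamir and Srebro (2022) show that spectral norms alone give no width-independent guarantee when the input dimension may grow with the width. They ask what happens when that dimension is fixed. Magen and Shamir (2023) prove an exponential lower bound using a Lipschitz nonlinearity that is not coordinatewise. For our class, their upper bound does not improve on covering the input space.

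**Tools.** The smoothness exponent $3/2$ for truncation is classical in an averaged sense (Bourdaud and Meyer, 1991). We need a version that holds with overwhelming probability, simultaneously for a whole layer. Our use of the Brascamp–Lieb inequality is a Gaussian analogue of the read-$k$ tail bound of Gavinsky et al. (2015). Lemma 4.1 combines known ideas: the arc-cosine kernel (Cho and Saul, 2009), eigenvalue bounds through Hadamard powers (Oymak and Soltanolkotabi, 2020), and the rectification effect used by Vardi et al. (2022).

## 3 Preliminary

**Networks.** Let $\sigma(v)=\max(v,0)$, applied coordinatewise. The class $\mathcal H_L(B)$ consists of the networks on $\mathbb R^k$ of the form
$$a_0(z)=z,\qquad a_l=\sigma(W_la_{l-1}+b_l)\quad(1\le l\le L),\qquad h=\langle u,a_L\rangle+b,$$
with spectral norms $\|W_l\|\le1$ and with $\|u\|\le B$. Widths and biases are arbitrary. By homogeneity, this is the class of networks with spectral norm product at most $B$. Write $\bar h$ for $h$ clipped to $[-2,2]$.

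**Limited Context Window.** A round starts from a prompt $x\in[-1,1]^k$ and generates
$$y_t=\bar h(z_t),\qquad z_t=(x_t,\dots,x_k,y_1,\dots,y_{t-1}),\qquad 1\le t\le\tau.$$
An example consists of a prompt and the whole output $y^*$ of a target $h^*\in\mathcal H_L(B)$. The loss of an output $y$ is $\sum_t|y_t-y_t^*|$, and the risk is the expected loss. Tokens are bounded, and the per-token loss is bounded and Lipschitz, as Xu et al. assume.

**Definition 3.1 (Sample complexities).** For a prompt law $\mu$, let $m_{\rm ERM}(\mu)$ be the least $m$ with the following property. For every target, with probability at least $2/3$, every $h\in\mathcal H_L(B)$ that reproduces $m$ independent examples has risk at most $\epsilon$.

Let $m_{\rm PAC}$ be the least $m$ for which some learner attains risk at most $\epsilon$ with probability at least $2/3$, for every target and every prompt law. This learner may be randomized and improper.

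**Rademacher Complexity.** For independent $z^{(i)}\sim\mu$ and independent uniform signs $\varepsilon_i$, put
$$\mathcal R_m(\mu)=\mathbb E\sup_{h\in\mathcal H_L(B)}\frac1m\sum_{i=1}^m\varepsilon_i\big(h(z^{(i)})-h(0)\big).$$

**Notation.** Throughout, $L$ and $B>0$ are fixed, $1\le\tau\le k/2$, and $0<\epsilon\le1/10$. Constants may depend on $L$ and $B$. The uniform law on $[-1,1]^k$ is $U$. A *box law* is a product of uniform laws on nondegenerate subintervals of $[-3,3]$. We write $\mu\le A\nu$ when $d\mu/d\nu\le A$, and set
$$\rho=\sqrt{1+B^2},\qquad M_j=\frac{k\rho^{2j}}{\epsilon^2},\qquad \Psi(M)=\min\{M^{2/3},\,k\ln M\}.$$

## 4 Approximability

### 4.1 A Hidden Layer Can Separate Many Windows

**Lemma 4.1.** *Let $n,Q\ge1$, $0<s\le1$ and $\gamma=c_0\sqrt n\,s^{3/2}(\ln 2Q)^{-3/4}$, where $c_0>0$ is a suitable universal constant.*

*(i) There is a map $\Phi(p)=\sigma(Wp+b)$ with $\|W\|\le1$ such that*
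$$\Big\|\sum_i\alpha_i\Phi(p_i)\Big\|\ge\gamma\|\alpha\|$$
*for all $\alpha$ and all families of at most $Q$ points $p_i\in[-1,1]^n$ at mutual distance at least $s\sqrt n$.*

*(ii) In every dimension there is a function $\omega(v)=\langle u,\sigma(W'v)\rangle$, with $\|u\|,\|W'\|\le1$, such that $\omega(v)\ge\|v\|/3$ for all $v$.*

The proof is in Appendix A.

### 4.2 Hidden Layers Share a Small Approximating Space

**Theorem 4.2 (Approximability under dependent inputs).** *For every $\eta>0$ there is $c>0$ such that the following holds for large $k$. Let $\nu$ be a box law and let $k^{-3/4}\le\delta\le1$. There is a linear space $V$ of functions, containing the constants, with*
$$\ln\dim V\le k^\eta(k/\delta^2)^{2/3}.$$
*For every law $\mu\le e^{k^c}\nu$ and every hidden layer $a_l$ of a network in $\mathcal H_L(B)$, some map $P$ with coordinates in $V$ satisfies $\mathbb E_\mu\|a_l-P\|^2\le\delta^2$.*

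The approximation error comes from units whose pre-activations are near zero. Conditioning can force a particular unit to be near zero. The spectral bound prevents it from doing so for a large total weight of units at once. Appendix B proves this at every depth by induction over scales.

## 5 Learnability

### 5.1 A Basic Lemma

**Lemma 5.1 (Propagation).** *Let $h,h^*\in\mathcal H_L(B)$, let $z_t^*$ be the target's windows, and put $\delta_t=|\bar h(z_t^*)-\bar h^*(z_t^*)|$. Then the loss of $h$ is at most $\sqrt\tau\,\rho^\tau\sum_t\delta_t$.*

See Appendix D. The construction in Appendix E attains the base $\rho$.

### 5.2 Sample Complexity of Next-token Prediction

**Theorem 5.2.** *For every $\eta>0$ there is $c>0$ such that the following holds for large $k$. If $\mu\le e^{k^c}\nu$ for a box law $\nu$, and $k^{-1/2}\le\delta\le1$, then*
$$\ln m\ge k^\eta(k/\delta^2)^{2/3}\quad\Longrightarrow\quad\mathcal R_m(\mu)\le\delta.$$

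After a negligible perturbation, the hypothesis covers a uniform prompt followed by polylogarithmically many arbitrary functions of it with values in $[-2,2]$. The proof is in Appendix C.

### 5.3 Sample Complexity of Sequence Generation

**Theorem 5.3 (Two or more hidden layers).** *Let $L\ge2$ and $\eta>0$. There is $c>0$ such that, for large $k$ and uniformly in $\tau$ and $\epsilon$:*

*(a) $\ln m_{\rm ERM}(\mu)\le k^\eta\,\Psi(M_\tau)$ for every prompt law $\mu\le e^{k^c}U$.*

*(b) Both $\ln m_{\rm ERM}(U)$ and $\ln m_{\rm PAC}$ are at least $k^{-\eta}\,\Psi(M_\tau)$.*

For fixed $\epsilon$ and $\tau\le\ln k/(2\ln(1+B^2))$, this reads
$$\ln\ln m_{\rm ERM}(U)=\tfrac23\ln k+\tfrac23\,\tau\ln(1+B^2)+o(\ln k).$$
Beyond that round length, $\ln m_{\rm ERM}(U)=k^{1+o(1)}\tau$.

**Theorem 5.4 (One hidden layer).** *Let $L=1$ and $\epsilon\ge e^{-k}$. There are $c,C>0$ such that, for large $k$,*
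$$\lfloor cM_\tau/k^4\rfloor\le m_{\rm PAC}\le\sup_\mu m_{\rm ERM}(\mu)\le Ck^4M_\tau.$$

The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

Now divide $T=R\tau$ steps into $R$ rounds. As in Xu et al., each round starts without error and the losses of the rounds add. We give each round its own independent uniform prompt, and count all $R$ rounds as one example. Let $m_R$ be the resulting sample complexity of empirical risk minimization.

**Corollary 5.5 (Multi-round learning).** *For $L\ge2$, uniformly in $T$, $R$ and $\epsilon$ with $T/R\le k/2$,*
$$\ln m_R=k^{o(1)}\,\Psi\!\left(\frac{kR^2(1+B^2)^{T/R}}{\epsilon^2}\right).$$
*The best choice of $R$ gives $\ln m_R=k^{o(1)}\Psi(kT^2/\epsilon^2)$.*

So rounds do reduce the cost, but no choice of $R$ makes it polynomial in $k$. See Appendix F.

## 6 Generalization Ability

Xu et al. also propose hints as a way to interrupt the propagation of error. We model a hint as one correct token. Fix any $q$ times in a round. At test time, the target's token replaces the model's token at each of these times. Training is unchanged. Let $m_{\rm hint}$ be the resulting value of $m_{\rm ERM}(U)$.

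**Theorem 6.1 (Hints).** *Let $L\ge2$, $\tau\le(\ln k)^2$ and $q\le\tau/2$. For every $\eta>0$, all large $k$ and every placement of the hints,*
$$k^{-\eta}\,\Psi(M_{\tau-2q})\le\ln m_{\rm hint}\le k^\eta\,\Psi(M_{\tau-q}).$$

A hint leaves the earlier errors in the window.Consequently, in a round of length $O(\ln k)$, any $o(\ln k)$ hints change $\ln m$ by at most a factor $k^{o(1)}$. Appendices D and E prove this theorem together with Theorem 5.3.

## 7 Conclusion

**Findings.** In this model, the bounds of Xu et al. need two changes. The gain per step is $\sqrt{1+B^2}$. From two hidden layers onward, the corrected expression $M$ no longer gives the sample size of empirical risk minimization on uniform prompts: $M^{2/3}$ gives its logarithm, until the covering bound takes over.

**Limitations.** The results concern real scalar feedback, and do not address decoding to a finite vocabulary. For $L\ge2$, the lower bound for arbitrary learners uses a finitely supported prompt law. We prove no matching distribution-free upper bound in the doubly exponential phase. Finding one, and removing the factors $k^{o(1)}$, are left open.

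## A Proof of Lemma 4.1

Lift $p$ to $\tilde p=(\sqrt n,p)$. Lifted vectors have nonnegative inner products, and their squared norms lie in $[n,2n]$. Lagrange's identity gives
$$\|\tilde p\|^2\|\tilde p'\|^2-\langle\tilde p,\tilde p'\rangle^2\ge n\|p-p'\|^2.$$
Let $G$ be the matrix of cosines between the lifts of a separated family. Its off-diagonal entries therefore lie in $[0,e^{-s^2/8}]$. All Hadamard powers $G^{\circ j}$ are positive semidefinite. By Gershgorin's theorem, $G^{\circ j}\succeq I/2$ for $j\ge D=\lceil8s^{-2}\ln2Q\rceil$.

For a standard Gaussian vector $w$, the arc-cosine formula states that
$$\mathbb E\,\sigma(\langle w,\tilde p_i\rangle)\sigma(\langle w,\tilde p_{i'}\rangle)=\|\tilde p_i\|\|\tilde p_{i'}\|\,\kappa(G_{ii'}),\qquad \kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}.$$
Here $\kappa(0),\kappa'(0)>0$ and $\kappa''(t)=(2\pi)^{-1}(1-t^2)^{-1/2}$. So all Taylor coefficients of $\kappa$ are nonnegative, and those of even index $j$ have order $j^{-5/2}$. Summing over $j\ge D$ shows that the least eigenvalue of the kernel matrix is at least $cnD^{-3/2}$.

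Let $\widetilde W$ have $d$ independent rows with law $N(0,I/d)$. As $d\to\infty$, almost surely $\|\widetilde W\|\to1$. By the uniform law of large numbers, the kernel of $\sigma(\widetilde W\tilde p)$ converges uniformly on the cube. Taking $d$ large and dividing by $\|\widetilde W\|$ proves (i), with the first column supplying the bias.

Likewise, $d^{-1/2}\langle\mathbf 1,\sigma(\widetilde Wv)\rangle\to(2\pi)^{-1/2}>1/3$ uniformly on the unit sphere. Normalization and homogeneity give (ii). ∎

## B Proof of Theorem 4.2

### B.1 A Tail Bound for Many Units

The geometric Brascamp–Lieb inequality (Brascamp and Lieb, 1976; Ball, 1989) has the following Gaussian form. Suppose unit vectors $e_j\in\mathbb R^k$ and weights $c_j>0$ satisfy $\sum_jc_je_je_j^\top=I$. Then, for $\zeta\sim N(0,I_k)$ and nonnegative measurable $f_j$,
$$\mathbb E\prod_jf_j(\langle e_j,\zeta\rangle)^{c_j}\le\prod_j\big(\mathbb Ef_j(\zeta_1)\big)^{c_j}.$$
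It also holds when $\sum_jc_je_je_j^\top\preceq I$: add the eigenvectors of the remainder, with $f_j=1$.

Let $\|J\|\le1$, let $J_j$ be the rows of $J$, and let $X=\sum_j\|J_j\|^2\mathbf 1[\langle J_j,\zeta\rangle\in A_j]$ for Borel sets $A_j$. Take $c_j=\|J_j\|^2$ and let $f_j$ be the exponential of the $j$th indicator. This gives $\mathbb Ee^X\le e^{(e-1)\mathbb EX}$, and hence
$$\Pr[X\ge2\mathbb EX+\lambda]\le e^{-\lambda}.\tag{1}$$

### B.2 Regular Pairs

We adapt the notation of Erdős, Knowles and Yau (2013). Write $X\prec Y$ if, for every $\alpha>0$, there is $c>0$ such that $\Pr[X>k^\alpha Y]\le e^{-k^c}$ for all large $k$. This must hold uniformly over the networks, box laws and scales under consideration.

Let $\xi,\zeta$ be independent standard Gaussian vectors. For a scale $r$, put $\xi'=\sqrt{1-r^2}\,\xi+r\zeta$, which is again standard Gaussian. Consider a vector-valued function $F$ and a matrix-valued function $J$ with $k$ columns and $\|J\|\le1$ everywhere. In particular $\|J\|_F^2\le k$. Unprimed quantities are evaluated at $\xi$, and primed ones at $\xi'$. Define
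$$\Delta=F'-F-rJ\zeta.$$
Call a family of pairs $(F,J)$ *regular* if, uniformly for $1/k\le r\le1$,
$$\|J'-J\|_F^2\prec kr,\qquad\|\Delta\|^2\prec kr^3.\tag{2}$$
Regularity clearly passes to $(WF+b,WJ)$ when $\|W\|\le1$.

**Lemma B.1.** *For a regular family, uniformly in $s\ge1/k$,*
$$K(\xi,s):=\sum_j\|J_j\|^2\,\mathbf 1\big[|F_j|\le s\|J_j\|\big]\prec ks.$$

*Proof.* Fix $\theta>0$. We show by induction on $i$ that $K(\xi,s)\prec k^{3\theta}ks$ for $s\ge\max(1/k,k^{-i\theta})$. For $i=1$ this follows from $K\le k$.

For the inductive step, let $\max(1/k,k^{-(i+1)\theta})\le s\le k^{-i\theta}$ and take $r=k^\theta s\le1$. We bound $K(\xi',s)$, which has the same law as $K(\xi,s)$.

Call $j$ *bad* if $\|J_j'-J_j\|>\|J_j'\|/2$ or $|\Delta_j|>s\|J_j'\|$. The bad indices contribute at most
$$4\|J'-J\|_F^2+\|\Delta\|^2/s^2\prec k^{3\theta}ks.$$
Every other contributing index satisfies $\|J_j'\|\le2\|J_j\|$ and $|F_j+r\langle J_j,\zeta\rangle|\le4s\|J_j\|$. These indices contribute at most $4X$, where
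$$X=\sum_j\|J_j\|^2\,\mathbf 1\big[|F_j+r\langle J_j,\zeta\rangle|\le4s\|J_j\|\big].$$

Condition on $\xi$ and fix $\alpha>0$. For $J_j\ne0$, the $j$th event has probability at most $4s/r$. If also $|F_j|>k^\alpha r\|J_j\|$, its probability is at most $2e^{-k^{2\alpha}/8}$ for large $k$. The inductive hypothesis therefore gives
$$\mathbb E[X\mid\xi]\le\frac{4s}{r}K(\xi,k^\alpha r)+2ke^{-k^{2\alpha}/8}\prec k^\alpha k^{3\theta}ks.$$
Since $\alpha$ is arbitrary and $ks\ge1$, inequality (1) yields $X\prec k^{3\theta}ks$. This completes the step.

After $\lceil1/\theta\rceil$ steps, all $s\ge1/k$ are covered. Since $\theta$ is arbitrary, the lemma follows. ∎

**Lemma B.2.** *If $(F,J)$ is regular, then so is $(\sigma(F),HJ)$, where $H=\operatorname{diag}(\mathbf 1[F_j>0])$.*

*Proof.* Let $\mathcal I=\{j:H_{jj}\ne H'_{jj}\}$. Fix $\alpha>0$, put $\Lambda=k^\alpha$, and define
$$Y=\sum_j\langle J_j,\zeta\rangle^2\,\mathbf 1\big[|\langle J_j,\zeta\rangle|>\Lambda\|J_j\|\big].$$
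Since $\mathbb EY\le Cke^{-\Lambda^2/4}$, Markov's inequality gives $Y\prec1$.

For $j\in\mathcal I$ we have $|F_j|\le r|\langle J_j,\zeta\rangle|+|\Delta_j|$. So at least one of the following holds:
$$|F_j|\le2\Lambda r\|J_j\|,\qquad|\Delta_j|>r\|J_j\|,\qquad|\langle J_j,\zeta\rangle|>\Lambda\|J_j\|.$$
By Lemma B.1 and (2),
$$\sum_{j\in\mathcal I}\|J_j\|^2\le K(\xi,2\Lambda r)+\frac{\|\Delta\|^2}{r^2}+Y\prec\Lambda kr,$$
$$\sum_{j\in\mathcal I}\langle J_j,\zeta\rangle^2\le\Lambda^2\sum_{j\in\mathcal I}\|J_j\|^2+Y\prec\Lambda^3kr.$$
As $\alpha$ is arbitrary, both sums are $\prec kr$.

The first condition in (2) now follows from $H'J'-HJ=H'(J'-J)+(H'-H)J$. For the second, the new remainder has magnitude at most $|\Delta_j|$ at an index outside $\mathcal I$, and at most $|\Delta_j|+2r|\langle J_j,\zeta\rangle|$ at an index in $\mathcal I$. ∎

### B.3 The Approximating Space

Write $z\sim\nu$ as $z_i=\varphi_i(\xi_i)$, where $\varphi_i$ is an affine image of the Gaussian distribution function. Its first two derivatives are bounded by $3$.

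Put $F=z/3$ and let $J$ be its diagonal Jacobian in $\xi$. Taylor's formula and $\|\xi\|_\infty+\|\zeta\|_\infty\prec1$ give $\|J'-J\|_F^2\prec kr^2$ and $\|\Delta\|^2\prec kr^4$. So this pair is regular. Divide all biases by $3$ and apply Lemma B.2 at most $L$ times. This shows that every $F=a_l/3$ belongs to a regular pair. Its remainder also satisfies $\|\Delta\|\le2\sqrt k+\|\zeta\|$.

Set
$$\theta=\min(\eta/4,1/6),\qquad r=k^{-\theta}(\delta^2/k)^{1/3},\qquad D=\lceil k^\theta/r^2\rceil.$$
Then $1/k\le r\le1$. Let $V$ be the space of polynomials in $\xi$ of degree at most $D$. For large $k$,
$$\ln\dim V\le D\ln(k+1)\le k^\eta(k/\delta^2)^{2/3}.$$

Let $\widehat F(\xi)=\mathbb E_\zeta F(\xi')$, so that $\widehat F-F=\mathbb E_\zeta\Delta$. Split according to whether $\|\Delta\|^2\le k^\theta kr^3$. Jensen's inequality, (2) and Cauchy–Schwarz give, for some $c'>0$,
$$\mathbb E_\mu\|\widehat F-F\|^2\le k^{-2\theta}\delta^2+Ck\,e^{k^c-k^{c'}/2}.$$

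The map $F\mapsto\widehat F$ multiplies Hermite degree $j$ by $(1-r^2)^{j/2}$. Let $P_0$ be the Hermite truncation of $\widehat F$ to degree $D$. Then
$$\mathbb E_\mu\|\widehat F-P_0\|^2\le e^{k^c}\,Ck(1-r^2)^D\le Ck\,e^{k^c-k^\theta}.$$
Choose $c<\min(c',\theta)$ and take $P=3P_0$. ∎

## C Proof of Theorem 5.2

The network in the Rademacher supremum depends on the sample. We therefore transfer Theorem 4.2 from $\mu$ to the sample, one unit at a time.

**Single units.** For a feature map $\chi$ with $\|\chi\|\le\Lambda$, consider the functions
$$f=\sigma(b+\langle\alpha,\chi\rangle)-\sigma(b)-\langle\beta,\chi\rangle.\tag{3}$$
When $\|\alpha\|^2+\|\beta\|^2\le1$, we may assume $|b|\le\Lambda$, since larger biases give no new functions. These functions are bounded by $2\Lambda$. By the contraction inequality, their Rademacher complexity is at most $4\Lambda/\sqrt m$.

Let $\|\cdot\|_m$ denote the empirical $L^2$ norm, and let $Z\ge0$ be the supremum of $\|f\|_m^2-\mathbb E_\mu f^2$ over this class. Symmetrization and contraction give $\mathbb EZ\le32\Lambda^2/\sqrt m$. By homogeneity, every function of the form (3) satisfies
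$$\|f\|_m^2\le\mathbb E_\mu f^2+Z(\|\alpha\|^2+\|\beta\|^2).\tag{4}$$

**Bounded features.** Apply Theorem 4.2 with $\eta/2$ and accuracy $\delta_0=\delta/(8L(1+B))$. Let $\chi_0$ be an $L^2(\mu)$-orthonormal basis of $V$, of size $N$. The set $\Omega=\{\|\chi_0\|^2\le Nk^3\}$ has measure at least $1-k^{-3}$. Take $\chi=(z,\chi_0\mathbf 1_\Omega)$ and $\Lambda^2=9k+Nk^3$.

Let $A_l\chi_0$ be the projection of $a_l-a_l(0)$ onto $V$. Since $\|a_l-a_l(0)\|\le3\sqrt k$, we have $\|A_l\|_F\le3\sqrt k$. Define
$$P_0=z,\qquad P_l=a_l(0)+A_l\chi_0\mathbf 1_\Omega.$$
Then $\mathbb E_\mu\|a_l-P_l\|^2\le\delta_0^2+9k^{-2}\le4\delta_0^2$.

**Whole layers.** The residual $\sigma(W_lP_{l-1}+b_l)-P_l$ has $L^2(\mu)$ norm at most $4\delta_0$. Its coordinates have the form (3), and the sum of $\|\alpha\|^2+\|\beta\|^2$ over them is at most $18k$. By (4), simultaneously for all networks,
$$\|a_l-P_l\|_m\le\|a_{l-1}-P_{l-1}\|_m+4\delta_0+\sqrt{18kZ}.$$
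Finally, $\langle u,P_L-a_L(0)\rangle$ is linear in $\chi$, with coefficient norm at most $3B\sqrt k$. Hence
$$\mathcal R_m(\mu)\le BL\big(4\delta_0+24\sqrt k\,\Lambda m^{-1/4}\big)+3B\sqrt k\,\Lambda m^{-1/2}.$$
The first term, $4BL\delta_0$, is at most $\delta/2$. Since $\ln N\le k^{\eta/2}(k/\delta_0^2)^{2/3}$, the remaining terms sum to at most $\delta/2$ under the stated condition on $m$. ∎

## D Proofs of Lemma 5.1 and the Upper Bounds

We allow $q$ hints, with $q=0$ except in Theorem 6.1.

**Propagation.** Put $E_t^2=\sum_{i\le t}|y_i-y_i^*|^2$. At time $t$, the two windows are at distance $E_{t-1}$. At an unhinted step, $|y_t-y_t^*|\le BE_{t-1}+\delta_t$, so
$$E_t\le\sqrt{E_{t-1}^2+(BE_{t-1}+\delta_t)^2}\le\rho E_{t-1}+\delta_t.$$
At a hinted step, $E_t=E_{t-1}$. The loss is at most $\sqrt\tau E_\tau\le\sqrt\tau\rho^{\tau-q}\sum_t\delta_t$. This proves Lemma 5.1.

**Reduction to one step.** Put $M=M_{\tau-q}$ and
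$$\delta=\frac{\epsilon}{12\tau^{3/2}\rho^{\tau-q}}=\frac{\sqrt{k/M}}{12\tau^{3/2}}.$$
Let $\mu_t$ be the law of $z_t^*$. A network that reproduces the examples agrees with $\bar h^*$, after clipping, on $m$ independent draws from $\mu_t$. Let $G_t$ be the expectation, over the sample, of the supremum of $\mathbb E_{\mu_t}|\bar h-\bar h^*|$ among such networks. By the propagation bound and Markov's inequality, it suffices to prove $G_t\le4\delta$ for all $t$.

We have two bounds on $G_t$. First, partition $[-2,2]^k$ into $N_0=\lceil4B\sqrt k/\delta\rceil^k$ cells of diameter at most $\delta/B$. The cells containing no sample have expected mass at most $N_0/m$, so $G_t\le2\delta+4N_0/m$. For every prompt law, it therefore suffices to take
$$\ln m\ge Ck\ln M.\tag{5}$$

Second, clipping allows us to assume $|h(0)|\le2+2B\sqrt k$. Symmetrization and contraction then give
$$G_t\le2\mathcal R_m(\mu_t)+C\sqrt{k/m}.\tag{6}$$

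**Theorems 5.3(a) and 6.1.** If $M\ge k^{3/2}$, then $k\ln M\le2\Psi(M)\ln k$ for large $k$, and (5) suffices.

Otherwise $\Psi(M)=M^{2/3}$, $\tau\le(\ln k)^2$ and $\delta\ge k^{-1/2}$ for large $k$. Add independent noise, uniform on $[-k^{-2},k^{-2}]$, to each generated coordinate of $z_t^*$. This changes $\mathcal R_m$ by at most $B/k$. The perturbed window has density at most $e^{k^c}(3k^2)^\tau$ relative to the uniform law on $[-1,1]^{k-t+1}\times[-3,3]^{t-1}$.

For small enough $c$, Theorem 5.2 applies with $\eta/2$. By (6), $G_t\le4\delta$ whenever
$$\ln m\ge k^{\eta/2}(144\tau^3M)^{2/3}.$$
The right side is $o(k^\eta\Psi(M))$.

**Theorem 5.4.** For $L=1$, the rows $w_j$ of $W_1$ satisfy $\sum_j|u_j|\|w_j\|\le B\sqrt k$. So $h-h(0)$ lies in $B\sqrt k$ times the absolute convex hull of the normalized class (3), with $\chi=z$ and $\Lambda=2\sqrt k$. Hence $\mathcal R_m(\mu_t)\le16Bk/\sqrt m$ for every prompt law. By (6), $m=O(k^2/\delta^2)=O(k^4M)$ suffices. ∎

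## E Proofs of the Lower Bounds

Put $n=\lfloor k/2\rfloor$ and $M=M_{\tau-2q}$. The first $n$ coordinates of $z_t$ form its *head*, $p_t(x)=(x_t,\dots,x_{t+n-1})$. Since $\tau\le n$, heads contain only prompt tokens.

### E.1 An Amplifier That Attains the Base $\rho$

We first note that $\mathcal H_L(B_1)+\mathcal H_L(B_2)\subseteq\mathcal H_L(B_1+B_2)$. Run the two networks in parallel. Scale the hidden values of network $i$ by $\sqrt{B_i/(B_1+B_2)}$, and undo the scaling in its output weights. The combined matrices have norm at most one, and the output vector has norm at most $B_1+B_2$. We can also increase the depth of a network by inserting identity matrices after a hidden layer.

Set $\beta=B/(2\tau)$, $b=B-\beta$ and $\lambda=\sqrt{1+b^2}$. For a network $g$ of norm product at most one that reads only the head $p$ of $z$, define
$$h_g(z)=1+b^2\sum_{i=1}^k\lambda^{-i}\sigma(z_{k+1-i}-1)+\beta g(p).$$
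Since $b^4\sum_{i\ge1}\lambda^{-2i}=b^2$, we have $h_g\in\mathcal H_L(B)$. Prompt tokens contribute nothing to the sum. If $g$ vanishes on all heads of $x$, the output is $(1,\dots,1)$.

**Lemma E.1.** *Suppose $g\ge0$ on all heads of $x$ and all hinted tokens equal $1$. Let $t_0$ be the first unhinted time. Then, for a constant $c_1>0$,*
$$\sum_t|y_t-1|\ge\min\{1,\ c_1\rho^{\tau-2q}g(p_{t_0}(x))/\tau\}.$$

*Proof.* Put $d_t=y_t-1\ge0$. If clipping ever occurs, some $d_t$ equals $1$ and we are done.

Otherwise let $S_t=\sum_{i=1}^{t-1}\lambda^{-i}d_{t-i}$, so that $S_{t+1}=(S_t+d_t)/\lambda$. At an unhinted step, $d_t=b^2S_t+\beta g(p_t)$, and thus $S_{t+1}\ge\lambda S_t$. At a hinted step, $S_{t+1}=S_t/\lambda$.

We have $S_{t_0+1}=\beta g(p_{t_0})/\lambda$. If there are at least two unhinted steps, the last of them therefore has
$$d_t\ge b^2\lambda^{\tau-2q-3}\beta g(p_{t_0}).$$
Now use $b\ge B/2$ and $\lambda\ge(1-\frac1{2\tau})\rho$, which gives $\lambda^{\tau-2q}\ge\rho^{\tau-2q}/2$. If there is only one unhinted step, then $\tau\le2$, and $d_{t_0}=\beta g(p_{t_0})$ suffices. ∎

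### E.2 Random Heads Are Separated

Draw $N$ independent uniform prompts. The difference of any two of their $N\tau$ heads has density at most $2^{-n}$. For two heads of the same prompt, this follows by exposing the coordinates in order, since the later head supplies a fresh uniform variable each time.

A ball of radius $s\sqrt n$ has volume at most $(\sqrt{2\pi e}\,s)^n$. Take $s=\frac13(10N\tau)^{-2/n}$. By a union bound, all heads are at mutual distance at least $s\sqrt n$ with probability at least $0.995$. Let $\Phi$ and $\gamma$ be given by Lemma 4.1 with $Q=N\tau$.

### E.3 Two or More Hidden Layers

**Choice of $N$.** We want
$$\Gamma:=\min\{1,\ c_1\rho^{\tau-2q}\gamma/(3\tau)\}\ge5\epsilon.$$
For $N=\lfloor e^\ell/(10\tau)\rfloor$ we have $\gamma\ge c\sqrt k\,e^{-3\ell/n}\ell^{-3/4}$. It therefore suffices that
$$\ell e^{4\ell/n}\le A:=c_2(M/\tau^2)^{2/3},\tag{7}$$
for a small constant $c_2>0$.

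For large $k$ we have $\tau\le(\ln M)^2$, and hence $A\ge\sqrt M$. If $A\le n^2$, then $M\le k^4$, and we take $\ell=\min(e^{-4}A,n)$. If $A>n^2$, we take $\ell=(n/32)\ln A$. In both cases (7) holds and $\ell\ge\Psi(M)/(\ln k)^3$. Consequently $\ln(N/2)\ge k^{-\eta}\Psi(M)$ for large $k$.

**Empirical risk minimization, with or without hints.** Take the constant target $h^*=1$ and $m<N$ uniform examples. Let $\Pi$ project onto the orthogonal complement of the vectors $\Phi(p)$, as $p$ ranges over the training heads. The network $g=\omega(\Pi\Phi)$ has two hidden layers, is nonnegative, and vanishes on these heads. So $h_g$ reproduces every example.

By Section E.2 and Markov's inequality, the following holds with probability at least $0.99$ over the sample: for at least half of all fresh prompts, the fresh heads and the training heads together form a separated family. On such a prompt, Lemma 4.1 gives $g\ge\gamma/3$ at every head. By Lemma E.1, the risk of $h_g$ is at least $\Gamma/2>\epsilon$. This proves the bounds on $m_{\rm ERM}(U)$ and $m_{\rm hint}$.

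**Arbitrary learners.** Let $q=0$. Fix $N$ prompts $x^{(i)}$ with separated heads, and use the uniform law on them. Take $\omega$ in dimension $N$, with standard basis $e_i$.

For $v\in\{0,1\}^N$, define a linear map $A_v$ by
$$A_v\Phi(p_1(x^{(i)}))=\frac{v_i\gamma}{3\,\omega(e_i)}\,e_i.$$
Let it vanish on the features of all other heads, and on the orthogonal complement of the features. Lemma 4.1 gives $\|A_v\|\le1$. The network $g_v=\omega(A_v\Phi)$ equals $v_i\gamma/3$ at $p_1(x^{(i)})$, and zero at the other heads. Thus the whole output of $h_{g_v}$ on $x^{(i)}$ depends only on $v_i$. Its two possible values are at $\ell_1$ distance at least $\Gamma$.

Choose $v$ uniformly and let $m\le N/2$. Flipping all unseen bits of $v$ preserves both its law and the training data. The risks of any predictor under the two targets sum to at least $\Gamma/2$. So, with probability at least $1/2$, the risk is at least $\Gamma/4>\epsilon$. Some fixed target therefore defeats the learner, which completes the proof of Theorem 5.3(b).

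### E.4 One Hidden Layer

Take $N=2\lfloor cM/k^4\rfloor$, and assume $N>0$, as otherwise there is nothing to prove. Since $\ln M=O(k)$, the separation $s$ is bounded below by a positive constant. Hence $\gamma^2=\Omega(k^{-1/2})$.

By Lemma 4.1(i), for each $v\in\{0,1\}^N$ there is a vector $u_v$ with $\|u_v\|\le1$ such that $g_v=\langle u_v,\Phi\rangle$ equals $v_i\gamma/\sqrt N$ at $p_1(x^{(i)})$, and zero at the other heads. Moreover,
$$\frac{\rho^{2\tau}\gamma^2}{\tau^2N\epsilon^2}=\Omega\!\left(\frac{M}{k^{7/2}N}\right).$$
For small $c$, Lemma E.1 therefore puts the two possible outputs at distance at least $5\epsilon$. The preceding argument gives $m_{\rm PAC}\ge N/2$. ∎

## F Proof of Corollary 5.5

One example contains $R$ independent rounds, and its risk is $R$ times the risk of one round. Hence $m_R=\lceil m_{\rm ERM}(U)/R\rceil$, where $m_{\rm ERM}(U)$ is taken at length $T/R$ and accuracy $\epsilon/R$.

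Apply Theorem 5.3 with $M=kR^2\rho^{2T/R}/\epsilon^2$. The division by $R$ is negligible, because $\ln R\le\ln M\le\Psi(M)/\sqrt k$ for large $k$.

Finally, $e^x\ge x^2/2$ gives $R^2\rho^{2T/R}\ge2T^2\ln^2\rho$ for every $R$, and $R=T$ gives the value $\rho^2T^2$. ∎
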